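# The Least Feedback Gain for Input-to-State Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunable input-to-state safe control barrier functions limit the safety violation caused by input disturbances of size $\delta$ through the term $\epsilon\delta^2/4$, where $1/\epsilon$ acts as a feedback gain. This paper asks how far other static state feedbacks can improve that trade-off. For the nonholonomic integrator with a restoring drift, we find the optimum over all locally Lipschitz feedbacks of a given loop gain, for every disturbance size and every tolerated violation. It equals the known bound, including the constant $1/4$. We then treat smooth systems whose safe set has a compact, nondegenerate boundary, and feedbacks whose Lipschitz constant is of the order of their loop gain. In three regimes of vanishing tolerance, we determine the least gain as $\delta\to\infty$, with its exact constant. Invariance is governed by the matrix $L_g^2h$. With a tolerance $\eta$ satisfying $\delta^{-2}\ll\eta\ll\delta^{-1}$, only its skew-symmetric part, which consists of Lie brackets, contributes at order $\delta^2$. If the inputs are involutive and the matrix is negative definite, a tolerance $\eta\gg\delta^{-2}$ lowers the least gain to order $\delta/\sqrt\eta$. The results are illustrated with a double integrator and an induction motor model.

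## I. Introduction

Safety requirements are commonly expressed as the forward invariance of a set $\{h\ge0\}$ and enforced with *control barrier functions* (CBFs) [2]. When the input is disturbed, one may enforce the barrier condition for the worst case [3]. Alternatively, one may accept a bounded violation, which leads to *input-to-state safety* (ISSf) [4], [5]. Alan, Taylor, He, Orosz and Ames [1] introduced *tunable* ISSf (TISSf), in which the term $L_gh^\top/\epsilon(h)$ is added to a safe controller. Completing a square shows that disturbances of size $\delta$ then cost at most $\epsilon\delta^2/4$ in the rate of change of $h$.

This design has been applied to automated vehicles [6], given tighter certificates [7], generalized to other robustifying terms [8], and made compatible with input bounds [9]. Related filters are optimal for suitably constructed costs [10]. These works concern particular families of controllers. Limitations that apply to all feedbacks descend from Brockett's condition [11]. They include topological obstructions to safety [12], [13] and lower bounds on the growth of stabilizing feedbacks [14]. To our knowledge, the least gain needed to keep a disturbed system within a given tolerance of a safe set has not been determined.

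In this paper we show that the term $\epsilon\delta^2/4$ can be unavoidable. On the nonholonomic integrator with a restoring drift, it is the rate at which a rotating disturbance moves the state in a Lie bracket direction, and no static feedback of the same gain does better (Theorem 2). For general systems satisfying a compactness and nondegeneracy assumption, we find the exact asymptotics of the least gain for large disturbances and vanishing tolerances (Theorem 3). There the Lipschitz constant of the feedback is required to be of the order of its gain. The answer depends on $L_g^2h$ at the boundary points where $L_gh=0$. A small tolerance removes the leading-order cost of the symmetric part of this matrix, while the cost of its skew-symmetric part remains.

Several of our tools are classical: sinusoids that generate bracket motion [15], saturated robust controllers [16], and degree continuation [17]. Iterated derivatives of $h$ along $g$ were used in [18] for a different purpose, namely feasibility under state uncertainty.

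## II. Background and Motivation

This section recalls the guarantee of [1] and defines the two quantities whose trade-off we study. Vector norms $|\cdot|$ are Euclidean and $\|\cdot\|$ is the induced matrix norm.

### A. Tunable Input-to-State Safety

Consider the system
$$\dot x=f(x)+g(x)\big(u+d(t)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $f,g$ locally Lipschitz. The disturbance is piecewise continuous and satisfies $|d(t)|\le\delta$. A *controller* is a locally Lipschitz static feedback $u=k(x)$.

The safe set is $\mathcal C=\{h\ge0\}$, with $h$ continuously differentiable and $\partial\mathcal C=\{h=0\}$. We write
$$w\triangleq L_gh^\top,\qquad\text{so that}\qquad \dot h=L_fh+w\cdot(u+d).$$
Let $\alpha\in\mathcal K_{\infty,\rm e}$, that is, an increasing homeomorphism of $\mathbb R$ fixing $0$. Since $u$ is unconstrained, the TISSf-CBF condition of [1] is equivalent to
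$$w(x)=0\ \Longrightarrow\ L_fh(x)>-\alpha(h(x)). \tag{2}$$

**Theorem 1** ([1, Theorem 3]). *Suppose that (2) holds, that $\alpha^{-1}$ and $\epsilon:\mathbb R\to\mathbb R_{>0}$ are continuously differentiable, and that $\epsilon$ is nondecreasing. Let a Lipschitz controller satisfy $L_fh+w\cdot k\ge-\alpha(h)+|w|^2/\epsilon(h)$ on $\mathbb R^n$. Then $\{h\ge-\gamma\}$ is forward invariant, where $\gamma$ solves*
$$\alpha(-\gamma)+\frac{\epsilon(-\gamma)\delta^2}{4}=0. \tag{3}$$

The basic example is $k=k_0+w/\epsilon(h)$, where $L_fh+w\cdot k_0\ge-\alpha(h)$.

### B. Tolerance and Loop Gain

A lower bound should not presuppose a particular certificate, so we define safety through trajectories.

**Definition 1** (*Tolerance*). A controller is *$(\delta,\eta)$-safe* if every solution starting in $\mathcal C$ satisfies $h\ge-\eta$ on its interval of existence, for every disturbance bounded by $\delta$.

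The set $\{h\ge-\eta\}$ need not be invariant. The violation in (3) tends to zero with $\epsilon$, so a comparison between controllers must also account for their gain.

**Definition 2** (*Loop Gain*). A controller has *loop gain at most $\omega$* on a set $D$ if
$$|k(x(1))-k(x(0))|\le\omega|\zeta|$$
for every constant $\zeta\in\mathbb R^m$ and every solution $x:[0,1]\to D$ of $\dot x=g(x)\zeta$.

For continuously differentiable $k$, this holds if $\|L_gk\|\le\omega$ on $D$. Since $\dot u=L_fk+L_gk\,(u+d)$, the loop gain measures how quickly the command reacts to the actual input. It has the dimension of a frequency and does not depend on state coordinates.

**Example 1.** Take the double integrator used in [1], now with an elliptical safe set:
$$\dot x_1=-x_2,\qquad \dot x_2=u+d,\qquad h=1-x_1^2-(x_1-x_2)^2. \tag{4}$$
For constant $\epsilon$, the term $w/\epsilon=2(x_1-x_2)/\epsilon$ has loop gain $2/\epsilon$. Keeping $\gamma$ bounded in (3) therefore takes a gain of order $\delta^2$, although the disturbance enters linearly.

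**Example 2.** Let $J$ be the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$, and let $x=(z,y)\in\mathbb R^2\times\mathbb R$. Consider the nonholonomic integrator [11] with drift:
$$\dot z=u+d,\qquad \dot y=\beta(y)+Jz\cdot(u+d),\qquad h=y. \tag{5}$$
Here $w=Jz$, and (2) reads $\beta>-\alpha$. For constant $\epsilon$, the term $w/\epsilon$ has loop gain $1/\epsilon$. Again (3) calls for a gain of order $\delta^2$.

We will see that a tolerance removes the quadratic growth in Example 1 but not in Example 2.

## III. Main Results

In the lower bounds we prescribe the total input $v=u+d$. The resulting curve is a closed loop solution with $d=v-k(x)$. We call it *admissible* if $|v-k(x)|\le\delta$.

### A. A System on Which the Bound Cannot Be Improved

**Theorem 2.** *In (5), let $\beta$ be locally Lipschitz and nonincreasing, with $\beta(0)>0$. Let $\delta,\omega>0$ and $\eta\ge0$. A $(\delta,\eta)$-safe controller with loop gain at most $\omega$ on $\{h\ge-\eta\}$ exists if and only if*
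$$\beta(-\eta)\ge\frac{\delta^2}{4\omega}. \tag{6}$$
*When (6) holds, $k=\omega L_gh^\top$ is such a controller.*

*Proof.* The controller $k=\omega Jz$ has loop gain $\omega$ and gives
$$\dot y\ge\beta(y)+\omega|z|^2-\delta|z|\ge\beta(y)-\frac{\delta^2}{4\omega}.$$
Under (6) this is nonnegative for $y\le-\eta$, which proves sufficiency.

For necessity, put $\sigma=\beta(-\eta)$ and $\mathcal H=\{y\ge-\eta\}$. Suppose that $k$ is $(\delta,\eta)$-safe with loop gain at most $\omega$ on $\mathcal H$, and that $4\omega\sigma<\delta^2$.

A violating solution can be started at its last visit to $\{y=0\}$ before the violation. We may therefore replace $\beta(y)$ by $\beta(\min\{y,0\})$. Then $\beta>0$ everywhere and $\beta\le\sigma$ on $\mathcal H$.

For $p=(z,y)$ and $\zeta\in\mathbb R^2$, define
$$p\oplus\zeta\triangleq(z+\zeta,\ y+Jz\cdot\zeta).$$
The straight line $t\mapsto p\oplus t\zeta$ solves $\dot x=g(x)\zeta$. As $\mathcal H$ is convex,
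$$|k(p\oplus\zeta)-k(p)|\le\omega|\zeta|\qquad\text{whenever } p,\ p\oplus\zeta\in\mathcal H. \tag{7}$$

*Step 1: far from the axis, $k$ never points along $-Jz$.* Let $p=(z,y)$ with $|z|=\rho$ and $-\eta\le y\le0$. Set $e=Jz/\rho$ and $e'=z/\rho$. We claim that, for $\rho$ large, $k(p)\ne-\vartheta e$ for all $\vartheta\ge0$.

Suppose that $k(p)=-\vartheta e$, and put $V=\vartheta+\delta/2$. Apply $v=-Ve$ from the point $p\oplus(|y|/\rho)e\in\partial\mathcal C$. If $\rho\ge4\sigma/\delta$, then in $\mathcal H$
$$\dot h\le\sigma-\rho V\le-\rho V/2.$$
The curve thus crosses $\partial\mathcal H$ transversally within time $2\eta/(\rho V)$. Up to the crossing it has the form
$$x(t)=(p\oplus ae)+(0,\Delta),\qquad |a|\le\frac{2\eta}{\rho},\qquad 0\le\Delta\le\frac{4\sigma\eta}{\rho\delta},$$
where $\Delta$ is the integral of $\beta$ along the curve.

Put $\tau=\rho^{-1/2}$ and $b=\Delta/(\tau-a)$. For large $\rho$ we have $0\le b=O(\rho^{-1/2})$. Direct computation gives
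$$x(t)=\big((p\oplus\tau e)\oplus(-be')\big)\oplus\big((a-\tau)e+be'\big).$$
The two intermediate points have heights $y+\rho\tau$ and $y+\rho\tau+\tau b$, so they lie in $\mathcal H$. By (7), $|k(x(t))-k(p)|=O(\rho^{-1/2})$, uniformly in $p$ and $\vartheta$.

Hence $|v-k|\le\delta/2+O(\rho^{-1/2})<\delta$ up to the crossing, and $|v-k|<\delta$ slightly beyond it. This contradicts safety and proves the claim.

*Step 2: a connected set of zeros crosses the slab.* Fix such a $\rho$. By Step 1, the linear homotopy from $k(\cdot,y)$ to $z\mapsto Jz$ has no zero on $|z|=\rho$, for any $y\in[-\eta,0]$. So $k(\cdot,y)$ has degree one on the disc $|z|\le\rho$.

We use the Leray–Schauder continuation theorem [17] in the following form. Let a continuous map from a closed disc times a compact interval to $\mathbb R^2$ have no zeros on the lateral boundary, and nonzero degree on one slice. Then its zero set contains a compact connected set that meets both end slices.

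Thus $k$ vanishes on a compact connected set $\mathcal N\subset\mathcal H$ that meets both $\{y=0\}$ and $\{y=-\eta\}$.

*Step 3: circles around the zeros.* Let $\mathcal R$ be the closure of the set reachable from $\mathcal C$. Then $\mathcal C\subset\mathcal R\subset\mathcal H$. By continuous dependence on initial conditions, admissible solutions do not leave $\mathcal R$.

For a $C^1$ curve $c(s)=(c_z(s),c_y(s))$, set $\theta=c_y'-Jc_z\cdot c_z'$. Suppose that
$$\theta>0\qquad\text{and}\qquad\Big|\frac{\beta(c_y)}{\theta}\,c_z'-k(c)\Big|<\delta. \tag{8}$$
Then the time change $\dot s=\beta(c_y)/\theta$ makes $c$ an admissible solution of (5). On a compact parameter interval, (8) survives $C^1$-small perturbations of $c$.

For $p\in\mathcal N$, let $\Gamma_p$ be the closed curve
$$c(s)=p\oplus r(\cos s,-\sin s),\qquad r=2\sigma/\delta.$$
It has $\theta=r^2$. At its points in $\mathcal H$, (7) bounds the norm in (8) by
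$$\frac\sigma r+\omega r=\frac\delta2+\frac{2\omega\sigma}{\delta}<\delta.$$

Suppose that $\Gamma_p$ meets $\mathcal R$. If $c(s_0)\in\mathcal R$, then (8) holds near $s_0$, so $c(s)\in\mathcal R$ for $s$ slightly larger than $s_0$. Since $\mathcal R$ is closed and $c$ is periodic, $\Gamma_p\subset\mathcal R$. In particular, (8) holds on the whole curve.

For any $s_0$ and any small $\xi\in\mathbb R^3$, the curve $c(s_0+s)+s\xi/(2\pi)$, $0\le s\le2\pi$, also satisfies (8). It joins $c(s_0)$ to $c(s_0)+\xi$. We have shown
$$\Gamma_p\cap\mathcal R\ne\emptyset\ \Longrightarrow\ \Gamma_p\subset{\rm Int}(\mathcal R). \tag{9}$$

*Step 4: conclusion.* The set of $p\in\mathcal N$ for which $\Gamma_p$ meets $\mathcal R$ is closed, and by (9) it is open in $\mathcal N$. Each $\Gamma_p$ contains a point at the same height as $p$, obtained by taking the displacement orthogonal to $Jz$. The set therefore contains the points of $\mathcal N$ at height $0$, and by connectedness it equals $\mathcal N$.

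Taking $p\in\mathcal N$ at height $-\eta$ gives an interior point of $\mathcal R$ on $\partial\mathcal H$. This contradicts $\mathcal R\subset\mathcal H$. ∎

It follows that one system shows the sharpness of (3) for all tuning functions and disturbance sizes at once.

**Corollary 1.** *For every $\alpha\in\mathcal K_{\infty,\rm e}$ and $\kappa>0$ there is a system (5), satisfying (2), with the following property. Let $\epsilon>0$ be nondecreasing and $\delta>0$. If a $(\delta,\eta)$-safe controller has loop gain at most $1/\epsilon(-\eta)$ on $\{h\ge-\eta\}$, then*
$$\alpha(-\eta)+\frac{\epsilon(-\eta)\delta^2}{4}\le\kappa.$$
*The gain condition holds, in particular, for every $C^1$ controller with $\|L_gk\|\le1/\epsilon(h)$.*

*Proof.* Choose a decreasing, locally Lipschitz $\beta$ with $0<\beta+\alpha\le\kappa$, such as a fine piecewise linear interpolant of $\kappa/2-\alpha$. Apply (6) with $\omega=1/\epsilon(-\eta)$. ∎

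**Remark 1.** The slack $\kappa$ is needed only because (2) is strict. For $\alpha(r)=r$, the corollary gives $\eta\ge\gamma-\kappa$, with $\gamma$ from (3). On (5), the tunable controller $k=w/\epsilon(h)$ has $\|L_gk\|=1/\epsilon(h)$ on the axis $z=0$, while Theorem 2 shows that a constant $\epsilon$ is already optimal. For this system, tuning can reduce intervention inside $\mathcal C$, but it cannot reduce the peak gain.

### B. The Critical Gain of a General System

We now separate the avoidable and unavoidable parts of the gain. Let $f,g,h$ be smooth, and define
$$\mathcal Z\triangleq\{x\in\partial\mathcal C: w(x)=0\},\qquad M\triangleq L_gw,\qquad M_{ij}=L_{g_j}L_{g_i}h.$$
Thus $M$ is the matrix $L_g^2h$. Write $M=S+A$, with $S$ symmetric and $A$ skew-symmetric. Then
$$A_{ij}=\tfrac12L_{[g_j,g_i]}h .$$

**Assumption 1.** The set $\{|h|\le h_0\}$ is compact for some $h_0>0$, and $\mathcal Z\ne\emptyset$. On $\mathcal Z$, we have $L_fh>0$ and $A+tS$ is invertible for all $t\in(0,1]$.

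The inequality $L_fh>0$ is condition (2) on $\partial\mathcal C$. The invertibility condition holds if $S$ is definite. It also holds if $m=2$ and $\det M>0$, since then $\det(A+tS)=\|A\|^2+t^2\det S$.

If $\mathcal C$ is compact and nonempty, $g$ is constant and $m<n$, then $\mathcal Z\neq\emptyset$. To see this, maximize over $\mathcal C$ a nonzero linear functional that annihilates $g$.

**Definition 3** (*Critical Gain*). Fix a tolerance $\eta=\eta(\delta)\ge0$. Consider the $(\delta,\eta)$-safe controllers that have loop gain at most $\omega(\delta)$ and Lipschitz constant at most $L\omega(\delta)$ on $\mathbb R^n$.

- The gain $\omega$ is *sufficient* if, for some constant $L$, such controllers exist for all large $\delta$.
- It is *insufficient* if, for every constant $L$, none exist once $\delta$ is large.
- The gain $\omega^*$ is *critical* if $c\,\omega^*$ is sufficient for every $c>1$ and insufficient for every $0<c<1$.

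After rescaling time, the limit $\delta\to\infty$ also describes unit disturbances acting on a system with the weak drift $f/\delta$.

**Theorem 3.** *Under Assumption 1, the following gains are critical.*

*(a) If $\eta\delta^2\to0$, and in particular for exact invariance,*
$$\omega^*=\frac{\delta^2}{4}\max_{\mathcal Z}\frac{\|M\|}{L_fh}.$$

*(b) If $\eta\delta^2\to\infty$, $\eta\delta\to0$, and $A$ is not identically zero on $\mathcal Z$,*
$$\omega^*=\frac{\delta^2}{4}\max_{\mathcal Z}\frac{\|A\|}{L_fh}.$$

*(c) If $\eta\delta^2\to\infty$, $\eta\to0$, the columns of $g$ span an involutive distribution near $\mathcal Z$, and $S$ is negative definite on $\mathcal Z$,*
$$\omega^*=\delta\sqrt{\frac{\max_{\mathcal Z}\|S\|}{2\eta}}.$$

*Proof of the lower bounds.* Let $\omega=c\,\omega^*$ with $c<1$. Suppose that controllers as in Definition 3 exist along a sequence $\delta\to\infty$, with a fixed $L\ge1$.

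Let $p\in\mathcal Z$ attain the relevant maximum, and put
$$\sigma=L_fh(p),\qquad M_p=M(p),\qquad \ell=\delta/\omega.$$
The length $\ell$ is a constant multiple of $1/\delta$ in (a) and (b), and of $\sqrt\eta$ in (c). In all cases $\ell\to0$, $\eta/\ell\to0$, and $\delta\ell$ is bounded away from zero.

Suppose that $x\to p$, $\zeta=O(\ell)$ and $x'=x+g(p)\zeta+o(\ell)$. The unit-time flow of $g\zeta$ from $x$ ends within $o(\ell)$ of $x'$. The loop gain and Lipschitz bounds, together with Taylor's formula, give
$$|k(x')-k(x)|\le\omega|\zeta|+o(\delta),\qquad w(x')=w(x)+M_p\zeta+o(\ell). \tag{10}$$

The map $(\tau,\zeta)\mapsto(h,w)\big(p+\tau f(p)+g(p)\zeta\big)$ has a block triangular Jacobian at the origin, with invertible diagonal blocks $\sigma$ and $M_p$. The inverse function theorem yields a smooth map $X$ from a neighborhood of $0\in\mathbb R^m$ into $\partial\mathcal C$ such that
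$$X(0)=p,\qquad w(X(\xi))=\xi,\qquad DX(0)=g(p)M_p^{-1}.$$

*A zero of the controller.* We claim that, for a large constant $K$, the controller vanishes at a point $x_0=X(\xi_0)$ with
$$|\xi_0|\le\rho\triangleq K(\ell+\eta/\ell).$$
Note that $\rho\to0$. If there is no such zero, apply Brouwer's theorem to $\xi\mapsto-\rho\,k(X(\xi))/|k(X(\xi))|$. It gives a unit vector $e$ and a number $\vartheta>0$ with $k(X(\rho e))=-\vartheta e$.

Let $C_1$ bound $|f|+\|g\|$, $\|Dw\|$ and $|L_fh|$ near $p$, and put $V=\vartheta+\delta/2\ge1$. Apply $v=-Ve$ from $X(\rho e)$ for the time $\ell/(2LC_1V)$. The state moves by at most $\ell/(2L)$. Hence $k$ changes by at most $\delta/2$, and the solution is admissible.

For $K$ large, $w$ changes by at most $\rho/2$, and $V\rho\ge K\delta\ell/2\ge4C_1$. Therefore
$$\dot h\le C_1-V\rho/2\le-V\rho/4.$$
The final value of $h$ is at most $-\rho\ell/(8LC_1)$, which is below $-\eta$ when $K\ge8LC_1$. This proves the claim.

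*Case (a).* Here $\rho=O(\ell)$, so $|k|=O(\delta)$ within distance $O(\ell)$ of $p$. Choose a unit vector $e$ with $|M_pe|=\|M_p\|$, and set
$$r=\frac{\delta}{2\omega^*},\qquad x_\pm=X(\pm rM_pe).$$
Then $w(x_+)=-w(x_-)$ has norm $2\sigma/\delta$. By (10), $|k(x_+)-k(x_-)|\le(c+o(1))\delta$. Adding the values of $w\cdot k$ at the two points shows that one of them is at most $c\sigma+o(1)$.

Start at that point, and hold $d$ at the initial value of $-\delta w/|w|$. Initially,
$$\dot h\le\sigma+c\sigma-2\sigma+o(1)=-(1-c)\sigma+o(1).$$
Within distance $O(\ell)$ of $p$, both $|\dot x|$ and the Lipschitz constant of $L_fh+w\cdot(k+d)$ are $O(\delta)$. So $\dot h\le-(1-c)\sigma/2$ persists for a fixed positive multiple of $\delta^{-2}$. This contradicts $\eta\delta^2\to0$.

*Case (b).* Let $a=\|A(p)\|$. Choose orthonormal vectors $e_1,e_2$ with $A(p)e_1=-ae_2$ and $A(p)e_2=ae_1$. Fix $c'\in(c,1)$ and set
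$$\nu=c'\omega^*,\qquad r=\frac{\delta}{2\nu},\qquad \zeta(t)=r(e_1\cos\nu t+e_2\sin\nu t).$$
Apply $v=\dot\zeta$ from $X(\xi_0+M_p\zeta(0))$ for the time $T=\sqrt{\eta/\delta}$. Observe that $\eta=o(T)$ and $T=o(\ell)$.

The derivative of $x-g(x)\zeta$ equals $f-(Dg\,\dot x)\zeta=O(1)$. Consequently, uniformly on $[0,T]$,
$$x(t)=x_0+g(p)\zeta(t)+o(\ell).$$
By (10), $|k|\le(c/c'+o(1))\delta/2$. Since $|v|=\delta/2$, the solution is admissible.

The second formula in (10) gives
$$\dot h=\sigma-ar^2\nu+\frac{d}{dt}\Big(\xi_0\cdot\zeta+\tfrac12\zeta\cdot S(p)\zeta\Big)+o(1).$$
Here $ar^2\nu=\sigma/c'$, and the expression in parentheses is $O(\rho\ell)=O(\eta)$. Thus
$$h(x(T))=\big(\sigma-\sigma/c'+o(1)\big)T<-\eta,$$
a contradiction.

*Case (c).* Involutivity gives $A(p)=0$. Let $\lambda=\|S(p)\|$, and choose a unit vector $e$ with $M_pe=-\lambda e$ and $\xi_0\cdot e\le0$. Fix $\mu>0$ with $1-2\mu>c$.

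Starting at $x_0$, apply $v=\dot\zeta$ with $\zeta(t)=\mu\delta te$, until $|\zeta|=(1-2\mu)\ell$. This takes time $T=O(\ell/\delta)=o(\ell^2)$, and again $x(t)=x_0+g(p)\zeta(t)+o(\ell)$.

By (10), $|v-k|\le(1-\mu+o(1))\delta$, so the solution is admissible. Integrating $\dot h$ gives
$$h(x(T))\le-\tfrac12\lambda(1-2\mu)^2\ell^2+o(\ell^2)=-\Big(\frac{(1-2\mu)^2}{c^2}+o(1)\Big)\eta<-\eta.$$
This is again a contradiction. ∎

*Proof of the upper bounds.* Fix $c>1$. Let $k_0$ be any smooth controller with finite loop gain and Lipschitz constant such that
$$s\triangleq L_fh+w\cdot k_0>0\quad\text{on }\partial\mathcal C.$$
A large multiple of $w$, cut off away from $\partial\mathcal C$, is one choice. Note that $s=L_fh$ on $\mathcal Z$.

In each case we choose a small bounded open neighborhood $U$ of $\mathcal Z$. We then take $h_1\in(0,h_0]$ so small that, on the layer $\mathcal L=\{|h|\le h_1\}$, we have $s>0$ and all zeros of $w$ lie in $U$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the interior of $\mathcal L$ and equal to one on $\{|h|\le h_1/2\}$. These choices do not depend on $\delta$.

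Our controllers have the form
$$k=k_0+K\delta\chi\,{\rm sat}(Y),\qquad {\rm sat}(Y)\triangleq\frac{Y}{\max\{1,|Y|\}}, \tag{11}$$
with $K$ constant and $Y$ smooth on $\mathcal L$. Their loop gain is at most
$$O(\delta)+K\delta\sup_{\mathcal L}\frac{\|L_gY\|}{\max\{1,|Y|\}}. \tag{12}$$
The same bound with $DY$ in place of $L_gY$ holds for the Lipschitz constant.

In cases (a) and (b), we take a smooth function $H$ close to $h$, a number $\mu\in(0,1)$, and
$$K=1,\qquad W=L_gH^\top,\qquad Y=\frac{\delta W}{4\mu s}.$$
The quantity $\delta W\cdot{\rm sat}(Y)-\delta|W|$ is zero when $|Y|\ge1$. Otherwise it is at least $-\mu s$, by completing the square. Thus, where $\chi=1$,
$$\dot H\ge L_{f+gk_0}H-\mu s. \tag{13}$$
The gain bound (12) becomes
$$O(\delta)+\sup_{\mathcal L}\ \|L_gW\|\min\Big\{\frac{\delta^2}{4\mu s},\frac{\delta}{|W|}\Big\}. \tag{14}$$
The Lipschitz constant is $O(\delta^2)$ provided that $DW=O(1)$.

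*Case (a).* Take $H=h$. By (13), $\mathcal C$ is forward invariant. Choose $\mu$ and $U$ so that $\delta^2\|M\|/(4\mu s)<c\,\omega^*$ on $\overline U$. The set $\mathcal L\setminus U$ contributes only $O(\delta)$ to (14). So the loop gain is at most $c\,\omega^*$ for large $\delta$.

*Case (b).* We change $h$ near $\mathcal Z$ so as to remove most of $S$. Choose $t_0\in(0,1)$, $\mu$, $U$ and $m_0>0$ so that, on $\overline U$,
$$\frac{\delta^2\|A+t_0S\|}{4\mu s}<c\,\omega^*,\qquad |(A+tS)\zeta|\ge2m_0|\zeta|\quad\text{for all }\zeta\text{ and }t\in[t_0,1].$$
Let $\phi:[0,\infty)\to[0,1-t_0]$ be smooth, compactly supported and equal to $1-t_0$ on $[0,1]$, with
$$|\tau\phi'(\tau)|\,\sup_U\|S\|\le m_0.$$
Such a function exists because $\int_1^\infty d\tau/\tau$ diverges.

For a constant $R$ to be chosen, define on $U\cap\mathcal L$
$$\Psi(x,\zeta)=\tfrac12\phi(|\zeta|/R)\,\zeta\cdot S(x)\zeta,\qquad \zeta(x)=\delta M(x)^{-1}w(x),$$
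$$H(x)=h(x)-\delta^{-2}\Psi(x,\zeta(x)).$$
The correction is supported where $|w|=O(1/\delta)$. For large $\delta$ it therefore extends smoothly by zero to $\mathcal L$.

We have $H-h=O(\delta^{-2})$, $D(H-h)=O(\delta^{-1})$ and $DW=O(1)$. By (13), $H$ increases along solutions in $\{|h|\le h_1/2\}$. A solution leaving $\mathcal C$ thus satisfies
$$h\ge-2\sup|H-h|\ge-\eta$$
for large $\delta$.

It remains to bound the gain. On the support of the correction, $L_g\zeta=\delta I+O(1)$. With $F(x,\zeta)=M\zeta-\nabla_\zeta\Psi$, the chain rule gives, on $U\cap\mathcal L$,
$$\delta W=F+O(\delta^{-1}),\qquad L_gW=D_\zeta F+O(\delta^{-1}).$$
Both error terms vanish outside that support.

The vector $F$ differs from $(A+(1-\phi)S)\zeta$ by at most $m_0|\zeta|/2$, so $|F|\ge\frac32m_0|\zeta|$. By scaling, $\|D_\zeta F\|\le C_2$ with $C_2$ independent of $R$. There are three contributions to (14):

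- Where $|\zeta|\le R$, we have $D_\zeta F=A+t_0S$. The contribution is at most $\delta^2(\|A+t_0S\|+o(1))/(4\mu s)$.
- Where $|\zeta|\ge R$, we have $\delta|W|\ge m_0R$. The contribution is at most $\delta^2(C_2+o(1))/(m_0R)$.
- On $\mathcal L\setminus U$, the contribution is $O(\delta)$.

Fixing $R$ large makes the loop gain at most $c\,\omega^*$ for all large $\delta$.

*Case (c).* Near $\mathcal Z$, the set $N=\{w=0\}$ is a submanifold of codimension $m$ transverse to the range of $g$. By involutivity, $M=S$ on $N$.

For $p\in N$, let $\Phi(p,\zeta)$ be the unit-time flow of $g\zeta$ from $p$. Since $\mathcal Z$ is compact, $\Phi$ is a diffeomorphism from a neighborhood of $\mathcal Z\times\{0\}$ onto a neighborhood of $\mathcal Z$. Define
$$h^*(\Phi(p,\zeta))=h(p),\qquad Q=h^*-h.$$
By the Frobenius theorem, $\Phi(p,\cdot)$ parametrizes a piece of an integral manifold. Hence $L_gh^*=0$.

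Let $P$ be a smooth positive definite matrix field equal to $-S^{-1}$ near $\mathcal Z$. Taylor's formula gives $Q=-\frac12\zeta\cdot S(p)\zeta+O(|\zeta|^3)$ and $w=S(p)\zeta+O(|\zeta|^2)$. Therefore
$$Q=\tfrac12w\cdot Pw+O(|w|^3).$$
On $\mathcal Z$ we have $L_fh^*=L_fh$ and $L_g(Pw)=-I$. Fix $c'\in(1,c)$. Choose $U$ and $c_1>0$ so that, on $\overline U$,
$$Q\ge c_1|w|^2,\qquad L_fh^*>0,\qquad c'\|L_g(Pw)\|<c.$$

In (11), let $K$ bound the condition number of $P$ on $\mathcal L$, and set
$$Y=\frac{c'\omega^*Pw}{K\delta}.$$
Since $\delta=o(\omega^*)$, (12) gives loop gain at most $c\,\omega^*$ and Lipschitz constant $O(\omega^*)$.

Define $H=\min\{h^*,h+\eta\}$ on $U\cap\mathcal L$, and $H=h+\eta$ on the rest of $\mathcal L$. For small $\eta$ the two definitions agree near $\partial U$, so $H$ is locally Lipschitz. We show that $H$ is nondecreasing along solutions in the strip $\{-2\eta\le h\le0\}$, where $\chi=1$.

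Where the branch $h^*$ is active, its derivative is $L_fh^*>0$. Where the branch $h+\eta$ is active, it suffices to prove
$$w\cdot(k-k_0)\ge\delta|w|, \tag{15}$$
because then $\dot h\ge s>0$.

If $|Y|\ge1$, the left side of (15) is $K\delta\,w\cdot Pw/|Pw|$, and (15) follows from the choice of $K$.

If $|Y|<1$, then $|w|=O(\sqrt\eta)$. The point is therefore within $o(1)$ of $\mathcal Z$, and $Q\ge\eta$ there. With $\lambda=\max_{\mathcal Z}\|S\|$, we obtain
$$w\cdot Pw\ge(2-o(1))\eta\qquad\text{and}\qquad w\cdot Pw\ge(1-o(1))|w|^2/\lambda.$$
Their geometric mean gives $w\cdot Pw\ge(1-o(1))\delta|w|/\omega^*$. Since $k-k_0=c'\omega^*Pw$ and $c'>1$, (15) follows.

Finally, $H\ge0$ on $\partial\mathcal C$. Every solution leaving $\mathcal C$ therefore satisfies $h\ge H-\eta\ge-\eta$. ∎

**Remark 2.** The controllers (11) use the value of $\delta$, which the lower bounds also allow. They agree with $k_0$ wherever $w=0$, and outside a fixed layer around $\partial\mathcal C$ that may be chosen arbitrarily thin.

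**Remark 3.** Any method that certifies safety by making $\{h\ge-\gamma\}$ invariant, for a fixed $\gamma$, is subject to (a) applied to $h+\gamma$, provided that $h+\gamma$ satisfies Assumption 1. This includes Theorem 1 and worst-case robust CBFs. Parts (b) and (c) give exactly what can be saved by allowing a vanishing additional violation.

**Remark 4.** Additive and quadratic-program safety filters leave a fixed nominal input unchanged where $w=0$. For them, and more generally whenever $k=o(\delta)$ uniformly on $\{w=0\}$ near $p$, the lower bound in (b) holds for *every* $\eta\to0$.

To prove this, use the same rotating $\zeta(t)$ and start at $X(M_p\zeta(0))$. Apply $v=M^{-1}(M_p\dot\zeta-L_fw)$ for the time $T=\sqrt\eta+1/\delta$. Then $w=M_p\zeta$ exactly. The derivative of $x-gM^{-1}M_p\zeta$ is bounded, so $x\to p$ uniformly and $v=\dot\zeta+o(\delta)$.

Following the field $-gM^{-1}M_p\zeta(t)$ for unit time takes $x(t)$ to $\{w=0\}$. Thus (10) gives $|k|\le\omega r+o(\delta)$, and the solution is admissible. As before, $h(x(T))=(\sigma-\sigma/c'+o(1))T<-\eta$.

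**Example 3.** For (4) we have $\mathcal Z=\{\pm(1,1)\}$, where $L_fh=2$ and $M=-2$. A single input is always involutive. The critical gain is therefore $\delta^2/4$ for exact invariance, and $\delta/\sqrt\eta$ in regime (c).

For instance, any gain $c\,\delta\ln\delta$ with $c>1$ achieves the tolerance $1/\ln^2\delta$ for large $\delta$. With a constant $\epsilon$ and the same gain, the violation certified by (3) tends to infinity.

## IV. Input-to-State Safety for Induction Motors

The bracket term arises in the current-fed induction motor, whose relation to the nonholonomic integrator is known [19]. Consider the normalized model with viscous friction
$$\dot z=-az+u+d,\qquad \dot\Omega=-b\Omega+Jz\cdot(u+d),\qquad a,b>0.$$
Here $z\in\mathbb R^2$ is the rotor flux, $\Omega$ is the speed, $u$ is the commanded stator current, and $d$ is the current error. The rotating disturbance in our proofs corresponds to a current ripple that produces a net torque.

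First impose only the speed limit $h=1+\Omega\ge0$. Since $Jz\cdot z=0$, replacing $k$ by $k-az$ gives (5) with $\beta(y)=b(1-y)$. This replacement changes the loop gain by at most $a$. By Theorem 2, for every $\delta>0$ and $\eta\ge0$, the least gain that limits the overspeed to $\eta$ is within $a$ of
$$\frac{\delta^2}{4b(1+\eta)}.$$

Next limit speed and flux together, using $h=1-\Omega^2-q|z|^2$ with $q>0$. Then $w=-2(qI+\Omega J)z$ and $\mathcal Z=\{(0,\pm1)\}$. On $\mathcal Z$,
$$L_fh=2b,\qquad S=-2qI,\qquad A=\mp2J,$$
so Assumption 1 holds. Theorem 3 gives
$$\omega^*=\frac{\delta^2\sqrt{1+q^2}}{4b}\quad\text{if }\eta\ll\delta^{-2},\qquad\qquad \omega^*=\frac{\delta^2}{4b}\quad\text{if }\delta^{-2}\ll\eta\ll\delta^{-1}.$$
A vanishing tolerance removes the whole leading-order cost of the flux limit. The saving is the factor $\sqrt{1+q^2}$, which can be arbitrarily large. What remains is the gain required by the speed limit alone.

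## V. Conclusion

We compared the tunable ISSf guarantee with what other static feedbacks of the same gain can achieve. On the nonholonomic integrator with a restoring drift, the trade-off $\epsilon\delta^2/4$ is exactly optimal. Under Assumption 1, we found the critical gain in three regimes of vanishing tolerance, with matching controllers and lower bounds. A small tolerance removes the order-$\delta^2$ cost of the symmetric part of $L_g^2h$, but not that of its Lie bracket part.

The results do not cover dynamic or time-varying controllers. For general systems, they also leave open fixed positive tolerances, the transition at $\eta\asymp\delta^{-2}$, and boundaries that violate Assumption 1.

## References

[1] A. Alan, A. J. Taylor, C. R. He, G. Orosz, and A. D. Ames, "Safe controller synthesis with tunable input-to-state safe control barrier functions," *IEEE Control Systems Letters*, vol. 6, pp. 908–913; arXiv:2103.08041, 2021.

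[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, 2018.

[4] M. Z. Romdlony and B. Jayawardhana, "On the new notion of input-to-state safety," *IEEE Conf. Decision and Control*, 2016.

[5] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Systems Letters*, vol. 3, 2019.

[6] A. Alan et al., "Control barrier functions and input-to-state safety with application to automated vehicles," arXiv:2206.03568, 2022.

[7] A. Alan et al., "Parameterized barrier functions to guarantee safety under uncertainty," arXiv:2303.11385, 2023.

[8] R. Nanayakkara, A. D. Ames, and P. Tabuada, "Safety under state uncertainty: Robustifying control barrier functions," arXiv:2508.17226, 2025.

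[9] M. Li, J. Chen, and D. V. Dimarogonas, "Tunable input-to-state safety with input constraints," arXiv:2603.07736, 2026.

[10] M. Krstic, "Inverse optimal safety filters," arXiv:2112.08225, 2021.

[11] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[12] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[13] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[14] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847, 2026.

[15] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Automatic Control*, vol. 38, 1993.

[16] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Automatic Control*, vol. 26, 1981.

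[17] J. Mawhin, "Leray–Schauder degree: A half century of extensions and applications," *Topological Methods in Nonlinear Analysis*, vol. 14, 1999.

[18] R. Nanayakkara, A. D. Ames, and P. Tabuada, "A recursive CBF framework for safety under state uncertainty," arXiv:2609.18268, 2026.

[19] G. Escobar, R. Ortega, and M. Reyhanoglu, "Regulation and tracking of the nonholonomic double integrator: A field-oriented control approach," *Automatica*, vol. 34, 1998.
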